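# A Sharp Threshold for Shock-Free Motion in the Damped Piston Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inviscid gas column closed by a piston on a spring and a damper is a standard test for fluid-structure solvers and their calibration. We ask whether the structure can keep the gas free of shocks for all time. The piston reflects short waves almost totally, so the theory of dissipative boundary conditions does not apply. We prove that a small disturbance nevertheless stays smooth and decays if the second derivative of its Riemann invariant, in the mass coordinate, lies below
$$\kappa=\frac{4a_*}{3(\gamma+1)\,m_sM}.$$
Here $a_*$ is the equilibrium sound speed, $\gamma$ is the heat capacity ratio, and $m_s$ and $M$ are the masses of the piston and the gas. No lower bound on the second derivative is needed, and $\kappa$ depends on neither the stiffness nor the positive damping coefficient. The constant is optimal: there are arbitrarily weak pulses that exceed it by any prescribed margin and break. As an application, a piston released from rest near equilibrium never produces a shock if it first moves away from the gas.

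**Keywords:** Fluid-structure interaction; Piston problem; Compressible Euler equations; Shock formation; Global existence

## 1 Introduction

A gas column closed by a movable piston is the simplest compressible fluid-structure interaction (FSI) problem. Cao and Huang [1] attach the piston to a spring and a damper and release it from rest. They recover the damping, the stiffness and the initial pressure from its displacement, using a derivative-free method because FSI forward maps may lack smoothness. Their record ends before the first wave has returned from the far wall.

A longer record raises a question about the model itself: *can the structure keep the gas smooth for all time, or must a shock eventually form?* Three facts point towards a shock:

- In a rigid tube, every small nonconstant isentropic disturbance breaks [2, 3].
- The piston is nearly rigid for short waves. Its linear reflection coefficient at frequency $\Omega$ is
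$$\frac{k_s-m_s\Omega^2+i\Omega(c_s-\rho_*a_*)}{k_s-m_s\Omega^2+i\Omega(c_s+\rho_*a_*)},$$
where $k_s$ is the stiffness, $c_s$ the damping and $\rho_*$ the equilibrium density. The modulus is $1-O(\Omega^{-2})$.
- A wave of amplitude proportional to $\Omega^{-2}$ would break in a rigid tube after a time of order $\Omega$, while the damper needs a time of order $\Omega^2$ to act on it.

Global smooth solutions are known for dissipative boundary conditions, beginning with Greenberg and Li [4]; see also [5, 6]. This theory covers a massless damped piston, which absorbs a fixed fraction of each short wave. An end mass destroys uniform decay even for the linear string [7]. For free pistons, global weak solutions that may contain shocks have been constructed [8, 9], and local well-posedness is known for a piston on a spring [10]. We know of no earlier result on global smoothness for a closed tube with a piston of positive mass.

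The mechanism used here is dispersion, whose ability to suppress shocks is familiar from asymptotic studies in acoustics [11, 12]. The reflection coefficient has a phase of order $\Omega^{-1}$. Over many round trips, this phase and nonlinear steepening formally give the reduced Ostrovsky equation $(f_t+ff_x)_x=f$, for which $(1-3f_{xx})^{1/3}$ is a conserved density. Grimshaw, Helfrich and Johnson [13] identified the sign of $1-3f_{xx}$ as the criterion for breaking. Grimshaw and Pelinovsky [14] proved global existence in $H^3(\mathbb R)$ when it is positive.

These two papers are the closest earlier work, and our quantity $Z$ is modelled on $1-3f_{xx}$. We do not use the asymptotic reduction. In the full problem $Z$ obeys no conservation law, and its errors must be controlled over infinitely many reflections. This is possible because the damper gives the leading error a favorable sign.

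Our contributions are the following:

- We prove global smoothness and decay for small disturbances of the full gas-piston system, for every $\gamma>1$, under an explicit one-sided bound on a second derivative.
- We show that the constant in this bound is optimal.
- We prove that the release experiment of [1], performed close to equilibrium, remains shock-free forever.

Section 2 states the model and the theorems. Section 3 follows a wave through one round trip. Section 4 treats weak pulses and the released piston, and Section 5 lists what remains open. The two theorems are proved in the appendices.

## 2 Piston Problem

### 2.1 Governing Equations

The gas has mass $M$ and occupies $0\le x\le 1+u(t)$. We measure the displacement $u$ outwards. The entropy is constant, as it is in [1] until a shock forms, so $p$ is proportional to $\rho^\gamma$ with $\gamma>1$. In the mass coordinate $z\in[0,M]$, the specific volume $\tau=1/\rho$ and the velocity $v$ satisfy
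$$\tau_t=v_z,\qquad v_t+p_z=0,\qquad v(0,t)=0,\qquad v(M,t)=\dot u,\qquad m_s\ddot u+c_s\dot u+k_su=p(M,t), \tag{1}$$
where $m_s,c_s,k_s>0$.

A subscript $*$ denotes values at the unique equilibrium, determined by $k_s(M\tau_*-1)=p_*$. With $a$ the sound speed, set
$$h=\frac{2(a-a_*)}{\gamma-1},\qquad \sigma=\frac1{\rho a},\qquad \mu=\sqrt\sigma,\qquad b=-\frac{d\mu}{dh}=\frac{(\gamma+1)\mu}{4a}.$$
We regard the thermodynamic variables as functions of $h$. Then $dp/dh=1/\sigma$ and $d\tau/dh=-\sigma$.

Extend $h$ evenly and $v$ oddly to $[-M,M]$. The single function $r=h+v$ then contains both Riemann invariants, and
$$r_z+\sigma(h)\,r_t=0,\qquad h(z,t)=\tfrac12\big(r(z,t)+r(-z,t)\big). \tag{2}$$
A superscript $-$ marks a trace at $z=M$, where waves arrive at the piston. A superscript $+$ marks a trace at $z=-M$, where they leave it. Write
$$X=u-u_*=\int_0^M(\tau-\tau_*)\,dz,\qquad V=\dot X,\qquad A=\dot V.$$
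At the piston,
$$r^-=h+V,\qquad r^+=h-V,\qquad m_sA=p(h)-p_*-c_sV-k_sX. \tag{3}$$
Thus $r(\cdot,t)$ determines the whole state. The energy
$$E=\int_0^M\Big(\frac{v^2}2+\int_{\tau_*}^{\tau}(p_*-p)\,d\tau'\Big)dz+\frac{m_sV^2}2+\frac{k_sX^2}2$$
satisfies $\dot E=-c_sV^2$.

Unless stated otherwise, constants $C,c>0$ and implied constants depend only on the physical parameters. Norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken in $z$. Fix $\varepsilon_0=\min\{1,a_*/(\gamma-1)\}$. When $\|r\|_\infty\le\varepsilon_0$, we have $a_*/2\le a\le 3a_*/2$ and
$$E\asymp\|r\|_2^2+V^2,\qquad |X|+|V|+|A|\le C\|r\|_\infty. \tag{4}$$

We call $r_0\in C^2([-M,M])$ *admissible* if $\|r_0\|_\infty<\varepsilon_0$ and the usual compatibility conditions hold. These require the last equation in (3) and its first time derivative to hold at $t=0$, with time derivatives computed from (2).

We use the standard local theory given by the method of characteristics [15]; see also [10]. Here the boundary condition expresses $r^+$ through $r^-$ and the solution of an ordinary differential equation driven by $r^-$. An admissible datum has a unique maximal $C^2$ solution on $[-M,M]\times[0,T_*)$. If $T_*<\infty$ and $\|r\|_\infty\le\varepsilon_0$ throughout, then $\|r_z\|_\infty$ is unbounded as $t\to T_*$. We call this event *shock formation*.

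### 2.2 Theoretical Analysis

Let $\kappa=4a_*/\big(3(\gamma+1)m_sM\big)$.

**Theorem 1 (Shock-Free Motion).** *There is $\delta>0$ with the following property. Let $0<\eta\le\kappa$, and let $r_0$ be admissible with*
$$r_0''\le\kappa-\eta,\qquad \|r_0\|_\infty\le\delta\eta^{5/2}.$$

- *The solution is $C^2$ for all $t\ge0$, and $r_{zz}\le\kappa+CE(0)^{1/5}$.*
- *It returns to equilibrium, with*
$$E(t)\le C\big(E(0)^{-1/2}+t\big)^{-2},\qquad \|r(t)\|_\infty\le CE(t)^{2/5},\qquad \|r_z(t)\|_\infty\le CE(t)^{1/5}. \tag{5}$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Shock Formation).** *For $\eta>0$ and $N\ge1$ there are $\lambda_0,K>0$ with the following property. Let $0<\lambda\le\lambda_0$, and let $r_0$ be admissible with*
$$E(0)\le N\lambda^5,\qquad \|r_0\|_\infty\le N\lambda^2,\qquad \|r_0'\|_\infty\le N\lambda.$$
*If $r_0''\ge\kappa+\eta$ on an interval of length $\lambda/N$, then a shock forms at a time $T_*\le K/\lambda$. Until then, $\|r\|_\infty\le K\lambda^{3/2}$.*

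*Proof.* See Appendix B. ∎

For gas at rest in a tube of equilibrium length $L$, the condition $r_0''<\kappa$ reads, to leading order in the disturbance,
$$\frac{L^2p_{xx}}{p_*}<\frac{4\gamma}{3(\gamma+1)}\,\frac{M}{m_s}.$$
For $\gamma=1.4$, the right side is $7/9$ of the mass ratio.

## 3 Wave Propagation and Reflection

### 3.1 Transport along Characteristics

A *flight* is a characteristic $dt/dz=\sigma$ that starts at $z=-M$ or at $t=0$ and ends at $z=M$. A *ray* is a sequence of flights, each starting when the previous one ends. While $\|r\|_\infty\le\varepsilon_0$, the duration of a full flight lies between two positive constants.

Define
$$D=\partial_z+\sigma\partial_t,\qquad Y=\mu\,\partial_t,\qquad q=Yr=-r_z/\mu,\qquad w=Yq.$$
The weighted gradient $q$ goes back to Lax [2]. Put $\check q(z,t)=q(-z,t)$. From (2), $Dh=\mu\check q$ and $Yh=(q+\check q)/2$. Hence $[D,Y]=bq\,Y$, and
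$$Dr=0,\qquad Dq=bq^2,\qquad Dw=3bqw+\tfrac12b'q^2(q+\check q). \tag{6}$$
For $C^2$ solutions, the last identity follows by differentiating the integrated form of the second with respect to the starting time.

Suppose that $\|r\|_\infty+\|r_z\|_\infty\le\varepsilon$ at the times considered, with $\varepsilon$ small. On a segment of a flight with endpoints labelled $0$ and $1$, put $J=1-q_0\int b\,dz=1+O(\varepsilon)$. As a function of the endpoint, $J$ satisfies $DJ=-bqJ$. Therefore
$$q_1=\frac{q_0}{J},\qquad J^3w_1=w_0+O(\varepsilon q_0^2),\qquad \frac{\partial t_1}{\partial t_0}=\frac{\mu_1}{\mu_0}J. \tag{7}$$
The last formula holds at fixed $z_0,z_1$, and follows from $\sigma_t-D\log\mu=-bq$. Finally, $q_z=bq^2-\mu w$ gives
$$r_{zz}=\sigma w+O(\varepsilon^2). \tag{8}$$

### 3.2 Reflection at the Piston

Set $\bar\kappa=\kappa/\sigma_*$, $B_*=2Mb_*$ and $\alpha=2/(m_s\mu_*)$. The definition of $\kappa$ is equivalent to
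$$3\bar\kappa B_*=\alpha. \tag{9}$$

**Lemma 1 (Reflection Invariant).** *At the piston, $q^--q^+=2\mu A$. Moreover, the quantity*
$$Z(t)=\bar\kappa-w^\pm\mp\frac{q^\pm}{m_s\mu}-\frac{c_s\mu}{m_s}q^\pm-\frac{k_s\sigma}{m_s}r^\pm-\frac b{2\mu}(q^\pm)^2 \tag{10}$$
*is the same for both choices of sign.*

*Proof.* Apply $Y$ twice to $r^--r^+=2V$. This gives the first claim and
$$w^--w^+=2\sigma\dot A-2\mu b\,\dot hA.$$
By (3), $m_s\dot A=\dot h/\sigma-c_sA-k_sV$. Substituting $2\mu\dot h=q^-+q^+$, $2\mu A=q^--q^+$ and $2V=r^--r^+$ proves the second claim. ∎

### 3.3 One Round Trip

Let $\Gamma$ be the flight from $(-M,t)$ to $(M,t^\sharp)$, and let $I=[t,t^\sharp]$. A superscript $\sharp$ denotes evaluation at $t^\sharp$ instead of $t$. Put
$$R=r^+(t),\qquad Q=q^+(t),\qquad B=\int_\Gamma b\,dz,\qquad J=1-BQ,$$
$$\omega=\sup_I\|r\|_\infty,\qquad \Lambda=\sup_I\big(|V|+|X|\big)+\omega^2.$$

**Lemma 2 (Return Map).** *Suppose that $\|r\|_\infty+\|r_z\|_\infty\le\varepsilon$ on $I$, with $\varepsilon$ small. Let $\nu=2c_s\mu_*B_*/m_s>0$. There is a constant $\beta$, depending only on the physical parameters, such that*
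$$\Lambda\le C\big(\sup\nolimits_I|V|+\omega^2\big), \tag{11}$$
$$R^\sharp=R+O(\Lambda),\qquad Q^\sharp=Q-\alpha R+O(\varepsilon|Q|+\Lambda), \tag{12}$$
$$J^3Z^\sharp-Z=\nu Q^2+\beta QR+O\big(\varepsilon Q^2+(|Q|+|R|)\Lambda\big). \tag{13}$$

*Proof.* The forms $(\tau-\tau_*)\,dz+v\,dt$ and $(p-p_*)\,dt-v\,dz$ are closed. Integrate them along $\Gamma$, and also along the path $(-M,t)\to(M,t)\to(M,t^\sharp)$. With
$$P=\int_\Gamma(h-v)\,dz=2\int_\Gamma h\,dz-2MR,$$
we obtain
$$X+X^\sharp=-\sigma_*P+O(\omega^2),\qquad \int_I\big(p(M,s)-p_*\big)\,ds=P+O(\omega^2). \tag{14}$$
On $I$, $X$ varies by $O(\sup_I|V|)$. By (3), the last integral therefore equals $k_s|I|X+O(\sup_I|V|)$. Eliminating $P$ gives
$$\big(k_s|I|+2/\sigma_*\big)X=O\big(\sup\nolimits_I|V|+\omega^2\big),$$
which proves (11).

The first identity in (14) also gives $\int_\Gamma h\,dz=MR+O(\Lambda)$. At the two ends of $\Gamma$, $h$ equals $R+V$ and $R-V^\sharp$. Since $\omega^2\le\Lambda$, Taylor expansion yields
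$$B=B_*+Mb'_*R+O(\Lambda),\qquad \mu,\ \mu^\sharp=\mu_*-b_*R+O(\Lambda),\qquad m_sA^\sharp=R/\sigma_*+O(\Lambda). \tag{15}$$
Now (12) follows from $R^\sharp=R-2V^\sharp$ and $Q^\sharp=Q/J-2\mu^\sharp A^\sharp$.

For (13), evaluate $Z$ with the departing traces and $Z^\sharp$ with the arriving traces. By (7),
$$J^3Z^\sharp-Z=\bar\kappa(J^3-1)+\frac Q{m_s}\Big(\frac{J^2}{\mu^\sharp}+\frac1\mu\Big)-\frac{c_sQ}{m_s}\big(\mu^\sharp J^2-\mu\big)-\frac{k_sR}{m_s}\big(\sigma^\sharp J^3-\sigma\big)+O(\varepsilon Q^2).$$
Insert $J=1-BQ$, (9) and (15). Up to fixed multiples of $QR$ and errors allowed in (13), the four displayed terms are respectively
$$-\alpha Q+\alpha B_*Q^2,\qquad \alpha Q-\alpha B_*Q^2,\qquad \nu Q^2,\qquad 0.$$
Their sum gives (13). ∎

Thus steepening and piston inertia cancel in both the $Q$ and the $Q^2$ terms. The remaining $Q^2$ term comes from the damper and is positive.

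## 4 Applications

### 4.1 Weak Pulse Problem

Fix $F\in C_c^\infty(\mathbb R)$ and $z_0\in(-M,M)$. For small $\lambda$, consider
$$r_0(z)=\lambda^2F\big((z-z_0)/\lambda\big)+h_\lambda,$$
where the constant $h_\lambda$ balances the forces on the piston. Such a constant exists with $h_\lambda=O(\lambda^3)$, because
$$p(h_\lambda)-p_*-k_sX=\big(\sigma_*^{-1}+k_sM\sigma_*\big)h_\lambda+O(h_\lambda^2+\lambda^3).$$
The gas is uniform and at rest near the piston, so $r_0$ is admissible. Also $E(0)=O(\lambda^5)$. Theorems 1 and 2 give the following.

**Corollary 1 (Sharp Threshold).** *For all sufficiently small $\lambda$, the solution is globally $C^2$ if $\max F''<\kappa$. It forms a shock in time $O(1/\lambda)$ if $\max F''>\kappa$.*

These pulses tend to zero in $C^{1,s}$ for every $s<1$, and in $H^s$ for every $s<5/2$. Smallness in any of these norms therefore does not prevent shocks, whatever the damping. By Theorem 1, smallness in $C^2$ does.

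### 4.2 Released Piston Problem

In the experiment of [1], the gas starts uniform and at rest, and its pressure exceeds the spring force. In our variables, $r_0\equiv h_0>0$. This datum is not admissible: the piston has an initial acceleration $A_0>0$, while the adjacent gas has none. The resulting corner in $r$ is concave, so it is consistent with a one-sided bound.

**Corollary 2 (Receding Piston).** *For sufficiently small $h_0>0$, the datum $r_0\equiv h_0$ has a unique global Lipschitz solution, and this solution satisfies (5).*

*Proof.* For small $\ell>0$, let $y=(z-M)/\ell$, and define data on $[0,M]$ by
$$h=h_0-\tfrac13\alpha_1\ell\,(1+y)_+^3,\qquad v=\tfrac12\alpha_2\ell^2y^2(1+y)_+^3.$$
At $z=M$ we have $h_z=-\alpha_1$, $v=v_z=0$ and $v_{zz}=\alpha_2$. With $A$ defined by (3), the compatibility conditions become
$$\alpha_1=\sigma A,\qquad m_s\alpha_2=-c_s\sigma^2A.$$

As $\ell\to0$, $\sigma A$ tends to $\sigma(h_0)A_0\in(0,Ch_0]$, uniformly for bounded $\alpha_1$. By the intermediate value theorem, the first condition has a solution $\alpha_1\in(0,2Ch_0)$. The second gives $\alpha_2=O(h_0)$.

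Since $h''\le0$, the corresponding functions $r_0^\ell$ satisfy $(r_0^\ell)''\le Ch_0$ and $\|r_0^\ell\|_\infty\le Ch_0$. Theorem 1 applies with $\eta=\kappa/2$. The solutions are uniformly Lipschitz, so a subsequence converges locally uniformly to a global Lipschitz solution satisfying (5).

For uniqueness, let a tilde denote the difference of two Lipschitz solutions. Let $\sigma_1$ be the coefficient of the first. Then $\sigma_1\tilde r_t+\tilde r_z=O(|\tilde h|)$ almost everywhere. At the piston, $\tilde p=\zeta\tilde h$ for a positive Lipschitz function $\zeta(t)$. In the time derivative of
$$\frac12\int_{-M}^M\sigma_1\tilde r^2\,dz+\frac{m_s}{\zeta}\tilde V^2+\tilde X^2,$$
the boundary terms $-2\tilde h\tilde V$ and $2\tilde h\tilde V$ cancel. Gronwall's inequality shows that this expression vanishes. ∎

## 5 Conclusion

A damped piston can keep an inviscid gas smooth for all time, although it absorbs almost none of the energy of a short wave. Its inertia fixes the threshold $\kappa$, and any positive damping makes the protection permanent for sufficiently small disturbances. Several questions are not settled here:

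- The constant $\delta$ is not explicit. The numerical values in [1] give $u_*\approx0.54$, a large disturbance for which we make no claim.
- Theorem 2 treats concentrated data, rather than every datum that exceeds $\kappa$. In particular, a piston released towards the gas creates a convex corner. We expect a shock in that case but have not proved it.
- The proof of Theorem 1 needs $c_s>0$. We do not know whether the same threshold holds without a damper.

## Appendix A: Proof of Theorem 1

We first show that a one-sided bound on $r_{zz}$ forces small gradients and a definite energy loss on each round trip. We then use that loss to preserve the one-sided bound.

### A.1 Interpolation

**Lemma 3.** *Consider a time at which $\|r\|_\infty\le\varepsilon_0$.*

*(a) If $r_z\ge-G$ with $G\ge0$, then $\|r\|_\infty^3\le CE\,(G+\|r\|_\infty)$.*

*(b) If $r_{zz}\le\kappa+1$, then*
$$\|r\|_\infty\le CE^{2/5},\qquad \|r_z\|_\infty\le CE^{1/5},\qquad \|r_z\|_2\le CE^{1/4}.$$

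*Proof.* The function $g=r-Vz/M$ extends continuously with period $2M$. It satisfies $\|g\|_2^2\le CE$ and $\|g\|_\infty\le2\|r\|_\infty$.

(a) We have $g'\ge-G_1$, where $G_1=G+\|r\|_\infty/M$. On one side of a maximum point of $|g|$, the bound $|g|\ge\|g\|_\infty/2$ therefore holds over a length $\min\{2M,\|g\|_\infty/(2G_1)\}$. Hence
$$\|g\|_\infty^3\le C\|g\|_2^2\,(G_1+\|g\|_\infty).$$
Together with $|V|^3\le CE\|r\|_\infty$, this proves (a).

(b) The jump of $g'$ at $z=M$ has size $2|h_z(M)|=2\sigma|A|\le C\|r\|_\infty$. For $|z|<M$ and $0<\ell\le M$, it follows that
$$g(z\pm\ell)\le g(z)\pm\ell g'(z)+C\ell^2+C\ell\|r\|_\infty.$$
Using both signs,
$$|g'(z)|\le C\ell+C\|r\|_\infty+\ell^{-1}\big(|g(z-\ell)|+|g(z)|+|g(z+\ell)|\big).$$
Take $L^j$ norms for $j=2,\infty$ and optimize in $\ell$. This gives
$$\|r_z\|_j\le C\big(\|g\|_j^{1/2}+\|r\|_\infty\big).$$
For $j=\infty$ we obtain $\|r_z\|_\infty\le C\|r\|_\infty^{1/2}$, and (a) then yields $\|r\|_\infty^{5/2}\le CE$. The other two bounds follow. ∎

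### A.2 Energy Loss

We work under the hypothesis
$$\|r\|_\infty\le\varepsilon_0,\qquad r_{zz}\le\kappa+1. \tag{H}$$
In the notation of Section 3.3, write $E=E(t)$ and
$$\Delta=E-E^\sharp=c_s\int_IV^2\,ds.$$
We assume $E>0$, since otherwise the system is at equilibrium from time $t$ on. If (H) holds on $I$, then Lemma 3 gives $\omega\le CE^{2/5}$ and allows the choice $\varepsilon=CE^{1/5}$.

**Lemma 4.** *If (H) holds on $I$ and $E$ is sufficiently small, then*
$$\Delta\ge cE^{3/2},\qquad \Lambda^2\le C\Delta E^{-1/4}.$$

*Proof.* Write $\|\cdot\|_I$ for the $L^2(I)$ norm. The flights through $[-M,M]\times\{t\}$ are exactly those that arrive during $I$. By (7), the map from position to arrival time is uniformly bi-Lipschitz. Along each flight, $r$ is constant and $q$ changes by a bounded factor. Thus
$$\|r^-\|_I\asymp\|r(t)\|_2,\qquad \|\dot r^-\|_I\le C\|r_z(t)\|_2\le CE^{1/4}.$$
Since $h=r^--V$ at the piston, (3) and its time derivative give $\|A\|_I\le CE^{1/2}$ and $\|\dot A\|_I\le CE^{1/4}$.

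The elementary interpolation inequalities on an interval now yield
$$\sup_IV^2\le C\|V\|_I\big(\|V\|_I+\|A\|_I\big)\le C\Delta^{1/2}E^{1/2},$$
$$\|A\|_I^2\le C\|V\|_I\big(\|V\|_I+\|\dot A\|_I\big)\le C\Delta^{1/2}E^{1/4}.$$
By (11),
$$\Lambda^2\le C\big(\Delta^{1/2}E^{1/2}+E^{8/5}\big). \tag{16}$$

Conversely, (3) gives $|r^-|\le C(|A|+|V|+|X|)$. Using (4),
$$E\le C\big(\|A\|_I^2+\Lambda^2\big)\le C\big(\Delta^{1/2}E^{1/4}+E^{8/5}\big).$$
For small $E$ the last term can be absorbed, so $\Delta\ge cE^{3/2}$. Inserting this in (16) proves the second bound. ∎

### A.3 An Invariant Inequality

Choose constants $e_1,e_2$ with $2\alpha e_1=\beta$ and $\alpha^2e_1-\alpha e_2=\nu$. Define
$$\Psi(t)=e_1(q^+)^2+e_2\,q^+r^+,\qquad H(t)=Z(t)+\Psi(t)-E(t)^{2/3}.$$

**Lemma 5.** *If (H) holds on $I$ and $E$ is sufficiently small, then $J^3H^\sharp\ge H$.*

*Proof.* By (12) and $J=1+O(\varepsilon)$,
$$J^3\Psi^\sharp-\Psi=-\beta QR+\nu R^2+O\big(\varepsilon(Q^2+R^2)+(|Q|+|R|)\Lambda+\Lambda^2\big).$$
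Add (13) and apply Young's inequality. For small $\varepsilon$,
$$J^3(Z+\Psi)^\sharp-(Z+\Psi)\ge\tfrac\nu2(Q^2+R^2)-C\Lambda^2.$$

By concavity and $|J^3-1|\le C|Q|$,
$$E^{2/3}-J^3(E^\sharp)^{2/3}\ge\tfrac23\Delta E^{-1/3}-C|Q|E^{2/3}\ge\tfrac23\Delta E^{-1/3}-\tfrac\nu2Q^2-CE^{4/3}.$$
Lemma 4 gives $\Lambda^2+E^{4/3}\le C\Delta E^{-1/4}$. Adding the last two displays, we obtain
$$J^3H^\sharp-H\ge\Delta E^{-1/3}\big(\tfrac23-CE^{1/12}\big)\ge0.\qquad∎$$

### A.4 Continuation and Decay

For small $\delta$, (H) holds strictly at $t=0$. Suppose it holds on $[0,T]$, where $T<T_*$. By Lemma 3 and the monotonicity of $E$, we may take
$$\varepsilon=CE(0)^{1/5}\le C'\delta^{2/5}\eta$$
throughout this interval.

By (8), $w\le\bar\kappa-\eta/\sigma_*+C\varepsilon$ at $t=0$. By (7), a bound of the same form holds along every flight that starts at $t=0$. At the arrival time of such a flight, (10) gives
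$$H\ge\eta/\sigma_*-C\varepsilon>0,$$
provided $\delta$ is small.

Every time in $[0,T]$ is reached from one of these arrival times by finitely many round trips. Since $J>0$, Lemma 5 shows that $H>0$ on $[0,T]$. Hence $w^+\le\bar\kappa+C\varepsilon$ there. By (7) and (8),
$$r_{zz}\le\kappa+C\varepsilon\qquad\text{on }[-M,M]\times[0,T].$$

Also $\|r\|_\infty\le\varepsilon$. For small $\delta$, both parts of (H) are therefore improved, with constants independent of $T$. By continuity, (H) holds on $[0,T_*)$. The gradient stays bounded by Lemma 3, so $T_*=\infty$.

Finally, Lemma 4 gives
$$(E^\sharp)^{-1/2}-E^{-1/2}\ge\tfrac12\Delta E^{-3/2}\ge c$$
on each round trip. Round trips have bounded duration and $E$ is nonincreasing, so the first estimate in (5) follows. The other two come from Lemma 3. ∎

## Appendix B: Proof of Theorem 2

Let $T\ge1$ be a number to be fixed in terms of $\eta$ and $N$, and put $T_1=2T/\lambda$. Constants $C_T$, and those implied by $O_T$, may also depend on $T$ and $N$. We take $\lambda$ small after fixing $T$.

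Along a ray, $r$ changes only at reflections, each time by $2|V|\le C(N\lambda^5)^{1/2}$. A continuity argument therefore gives
$$\|r(t)\|_\infty\le C_T\lambda^{3/2}<\varepsilon_0\qquad\text{for }t\le T_1,\ t<T_*.$$
By the local theory, it remains to rule out $T_*>T_1$. We assume this inequality and derive a contradiction.

### B.1 Bounds before Breaking

We claim that if $\|r\|_\infty\le\omega\le\varepsilon_0$ on $[t,t+d]\subset[0,T_1]$, then
$$q(\cdot,t)\le C\big(\omega^{1/2}+d^{-1}\big). \tag{17}$$

Follow a ray from a point where $q=q_0>C_1\omega^{1/2}$. On flights, (6) gives $\frac{d}{dt}(1/q)\le-c$. At a reflection, $q$ changes by at most $C\omega$, by Lemma 1 and (4). If $C_1$ is large and $q\ge q_0/2$ before the reflection, then $1/q$ increases by at most $C\omega/q_0^2$.

There are at most $C(1+s)$ reflections in a time $s$. For large $C_1$, induction over the reflections gives
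$$0<\frac1{q(t+s)}\le\frac1{q_0}-cs+C(1+s)\frac\omega{q_0^2}\le\frac2{q_0}-\frac{cs}2\qquad(0\le s\le d),$$
and this inequality itself maintains $q\ge q_0/2$. Taking $s=d$ gives $q_0\le4/(cd)$, which proves (17).

Next let
$$\Theta=\max_{0\le t\le T_1}(T_1-t)^2\|r(t)\|_\infty.$$
Let $t<T_1$ attain the maximum, and put $d=T_1-t$. On $[t,t+d/2]$ we have $\|r\|_\infty\le4\Theta/d^2$. By (17),
$$r_z(\cdot,t)=-\mu q\ge-C(1+\Theta^{1/2})/d.$$
Multiplying the inequality of Lemma 3(a) by $d^6$, we find
$$\Theta^3\le CE(0)\big(d^5(1+\Theta^{1/2})+d^4\Theta\big)\le C_T(1+\Theta).$$
Thus $\Theta\le C_T$, and $\|r\|_\infty\le C_T\lambda^2$ on $[0,3T_1/4]$.

By (17) again, $q\le C_T\lambda$ on $[0,T/\lambda]$. For a lower bound, note that $q$ is nondecreasing on flights and loses at most $C_T\lambda^2$ at each reflection. Hence
$$|r|\le C_T\lambda^2,\qquad |q|\le C_T\lambda\qquad\text{for }0\le t\le T/\lambda. \tag{18}$$

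### B.2 A Differential Inequality

Consider the flights that start from the interval on which $r_0''\ge\kappa+\eta$. By (7), their arrival times fill an interval $\mathcal I$ of length at least $c\lambda/N$. By (7), (8) and (10),
$$Z(\xi)\le-\frac{\eta}{2\sigma_*}\qquad(\xi\in\mathcal I).$$

Set $t_0=\xi$ and $t_{n+1}=t_n^\sharp$. For a suitable $c$, these times stay below $T/\lambda$ when $n\le n_1:=\lfloor cT/\lambda\rfloor$. Let $J_n$ be the factor $J$ of the flight leaving at $t_n$, and define
$$q_n(\xi)=q^+(t_n),\qquad \mathcal J_n=\prod_{j<n}J_j,\qquad \Phi_n=B_*\sum_{j<n}q_j.$$
By (18), $\log J_j=-B_*q_j+O_T(\lambda^2)$. Therefore
$$|\Phi_n|\le C_T,\qquad \mathcal J_n=e^{-\Phi_n+O_T(\lambda)}.$$

The right side of (13) is $O_T(\lambda^2)$ on each round trip. Multiplying by $\mathcal J_j^3$ and summing over $j<n$ gives
$$\mathcal J_n^3Z(t_n)=Z(\xi)+O_T(\lambda)\le-\frac\eta{4\sigma_*}.$$
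It follows from (10) that
$$w^+(t_n)\ge\frac{\bar\kappa}2+\frac{\eta}{4\sigma_*}\mathcal J_n^{-3}.$$
The last formula in (7) gives $\partial_\xi q_n=w^+(t_n)\,\mathcal J_n/\mu^+(\xi)$. Hence
$$\partial_\xi(\Phi_{n+1}-\Phi_n)\ge c_1\big(e^{-\Phi_n}+e^{2\Phi_n}\big)\ge c_1e^{|\Phi_n|},$$
where $c_1>0$ depends on $\eta$ but not on $T$.

Interpolate $\Phi_n(\xi)$ linearly in $n$ to obtain $\Phi(\xi,s)$. Since $\Phi_{n+1}-\Phi_n=O_T(\lambda)$, we have
$$\Phi_{\xi s}\ge c_2(1+\Phi^2)\qquad\text{almost everywhere on }\mathcal I\times[0,n_1], \tag{19}$$
with $c_2>0$ independent of $T$.

### B.3 The Contradiction

We apply the test function method [16] to (19). Let $S=|\mathcal I|\,n_1$ be the area of the rectangle, and put
$$\psi(\xi,s)=\sin^2\frac{\pi(\xi-\min\mathcal I)}{|\mathcal I|}\;\sin^2\frac{\pi s}{n_1}.$$
Then $\iint\psi=S/4$ and $\iint\psi_{\xi s}^2/\psi=4\pi^4/S$. Integration by parts and Young's inequality give
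$$c_2\iint(1+\Phi^2)\psi\le\iint\Phi\,\psi_{\xi s}\le c_2\iint\Phi^2\psi+\frac{\pi^4}{c_2S}.$$
Thus $S\le2\pi^2/c_2$.

On the other hand, $S\ge cT/N$ with $c$ independent of $T$. Fixing $T$ large and then $\lambda_0$ small gives a contradiction. Hence $T_*\le2T/\lambda$. ∎
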